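# Products of Sunny Nonexpansive Retractions and Almost Everywhere Convergence for Systems of Variational Inequalities in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic systems of variational inequalities in Banach spaces lead to products of sunny nonexpansive retractions. We determine all pointwise limits of such products in an infinite-dimensional real $L^p$ space, $1<p<\infty$, $p\ne2$. They are exactly the mappings that increase no symmetric $p$-homogeneous Dirichlet energy of finitely many points. For $p\ge2$, we prove a nonlinear extension of Akcoglu's ergodic theorem for mappings that have this energy property and a fixed point. Browder's net and, under a stepsize condition, Halpern's iteration converge almost everywhere and satisfy a maximal inequality with constant $p/(p-1)$. When $p>2$, this applies to every finite product of sunny nonexpansive retractions with a fixed point. For each $1<p\le2$, almost everywhere convergence fails for some product of two such retractions.

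## 1. Introduction

In what follows, $(\Omega,\Sigma,\mu)$ is a $\sigma$-finite measure space, $1<p<\infty$, and $E$ is the real space $L^p(\mu)$. We write $\langle x,f\rangle=\int xf\,d\mu$, and $j$ is the normalized duality mapping. The sunny nonexpansive retraction of $E$ onto a set $C$, when it exists, is denoted by $\Pi_C$.

Let $C_1,\dots,C_N$ admit such retractions, let $A_i:C_{i+1}\to E$, and let $\lambda_i>0$, with indices taken modulo $N$. Consider the problem of finding $x_i^*\in C_i$ such that

$$\langle \lambda_iA_ix_{i+1}^*+x_i^*-x_{i+1}^*,\,j(x-x_i^*)\rangle\ge0,\qquad \forall x\in C_i,\quad i=1,\dots,N. \tag{1.1}$$

By Lemma 2.3 below, its solutions correspond to the fixed points $x_1^*$ of

$$Q=\Pi_{C_1}(I-\lambda_1A_1)\cdots\Pi_{C_N}(I-\lambda_NA_N). \tag{1.2}$$

Three cases motivate our work.

(I) Zhu, Chang, and Liu [1] studied $C_1=\dots=C_N$ in uniformly convex, 2-uniformly smooth spaces, which include $L^p$ for $p\ge2$. Their system extends those of Ceng et al. [2] and Aoyama et al. [3]. They proposed an implicit and an explicit algorithm aimed at norm convergence. Their analysis uses only the nonexpansivity of $Q$.

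(II) If all $A_i$ vanish, then $Q$ is a product of retractions. In Euclidean spaces, Goujon [4] showed that projections onto orthants, together with affine nonexpansive mappings, approximate all nonexpansive mappings on compact sets; see also Murari et al. [5]. For $p\ne2$, a single nonexpansive retraction is known to be much more rigid, by the work of Ando [6], Beauzamy and Maurey [7], and Davis and Enflo [8].

(III) Let $N=1$, $C_1=E$, $\lambda_1=1$, and $A_1=I-U$, where $U$ is a positive linear contraction. Halpern's iteration with steps $1/n$ then produces the ergodic averages of $U$. These converge almost everywhere by Akcoglu's theorem [9]. Nonlinear ergodic results were obtained by Krengel and Lin [10] and Wittmann [11] for order-preserving mappings under $L^1$ and $L^\infty$ hypotheses. Products of sunny nonexpansive retractions need not satisfy those hypotheses.

Two questions arise. What structure, beyond nonexpansivity, survives in a product of arbitrarily many retractions? Does that structure give the algorithms a stronger mode of convergence?

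Theorem 3.1 answers the first question in infinite-dimensional $L^p$, $p\ne2$. It describes the closed semigroup generated by the sunny nonexpansive retractions through an explicit family of inequalities. A Kirszbraun-type extension theorem follows.

Theorem 3.6 derives almost everywhere convergence from these inequalities when $p\ge2$ and a fixed point exists. It contains Akcoglu's theorem for that range. For $p>2$, it applies to every solvable system (1.1) whose forward steps $I-\lambda_iA_i$ satisfy the same inequalities. We treat the algorithms with a constant anchor, and we make no pointwise claim for arbitrary inverse-strongly accretive $A_i$. Theorem 3.8 shows that, for products of retractions, the range $p>2$ is exact.

Our energies are nonlinear Dirichlet forms on finite sets, in the spirit of Cipriani and Grillo [12]. The proof of Theorem 3.1 adapts the cancellation argument of Lieb and Yngvason [13] and a separation argument familiar from Fritz [14]. The proof of Theorem 3.6 starts from Garsia's proof [15] of Hopf's lemma.

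## 2. Preliminaries

Put $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$, so that $j(x)$ is a positive multiple of $\varphi(x)$. Scalar operations act pointwise on functions and coordinatewise on vectors. We write $t_+=\max\{t,0\}$, and $F(T)$ is the fixed point set of $T$. The unit vectors of $\mathbb R^m$ are $\delta_1,\dots,\delta_m$, and $\mathbf 1$ is their sum. A retraction $\Pi$ is *sunny* if $\Pi(\Pi x+t(x-\Pi x))=\Pi x$ for all $x$ and all $t\ge0$.

**Definition 2.1.** An *energy* on $\mathbb R^m$ is a convex function $\Phi:\mathbb R^m\to[0,\infty)$ such that

$$\Phi(ag+b\mathbf 1)=|a|^p\Phi(g),\qquad \Phi(g\vee h)+\Phi(g\wedge h)\le\Phi(g)+\Phi(h) \tag{2.1}$$

for all $a,b\in\mathbb R$ and $g,h\in\mathbb R^m$. The second condition is called submodularity. For $x_1,\dots,x_m\in E$, set

$$\mathcal E_\Phi(x_1,\dots,x_m)=\int\Phi(x_1(\omega),\dots,x_m(\omega))\,d\mu(\omega).$$

A mapping $T:D\subset E\to E$ is *Dirichlet-nonexpansive* if

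$$\mathcal E_\Phi(Tx_1,\dots,Tx_m)\le\mathcal E_\Phi(x_1,\dots,x_m) \tag{2.2}$$

for every $m$, every energy $\Phi$ on $\mathbb R^m$, and all $x_1,\dots,x_m\in D$.

*Remark 2.2.* (1) The energy $|g_1-g_2|^p$ shows that such a mapping is nonexpansive.

(2) The functions $\Phi^{1/p}$ and $\mathcal E_\Phi^{1/p}$ are seminorms. With $|\Phi|=\sum_i\Phi(\delta_i)$, convexity gives

$$\mathcal E_\Phi(x_1,\dots,x_m)\le m^{p-1}|\Phi|\max_i\|x_i\|^p. \tag{2.3}$$

Thus $\mathcal E_\Phi$ is convex and weakly lower semicontinuous. It follows that (2.2) is preserved by convex combinations and pointwise weak limits. It is also preserved by compositions, and translations satisfy it.

We shall use four known results.

**Lemma 2.3** (see [16]). *A retraction $\Pi$ of $E$ onto $C$ is sunny and nonexpansive if and only if*

$$\langle x-\Pi x,\varphi(c-\Pi x)\rangle\le0,\qquad\forall x\in E,\ c\in C.$$

**Lemma 2.4** (see [17, 18]). *Let $T:E\to E$ be nonexpansive, $F(T)\neq\emptyset$, and $u\in E$. There is a unique $z\in F(T)$ such that*

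$$\langle u-z,\varphi(y-z)\rangle\le0,\qquad\forall y\in F(T). \tag{2.4}$$

*The solutions of $x_t=tu+(1-t)Tx_t$ converge in norm to $z$ as $t\to0^+$. So does the sequence given by $x_1=u$ and $x_n=\frac1nu+(1-\frac1n)Tx_{n-1}$.*

**Lemma 2.5** (see [19]). *Suppose that finitely many nonexpansive self-mappings of $E$ have a common fixed point. Then the fixed points of any convex combination of them with positive weights are exactly their common fixed points.*

**Lemma 2.6** (see [20, Theorem 18.8]). *A closed convex subset of $\mathbb R^d$ with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique.*

The next two lemmas provide energies and Dirichlet-nonexpansive mappings.

**Lemma 2.7.** *The function $\Psi(g)+\Psi(-g)$ is an energy in each of the following cases:*

(a) *$\Psi(g)=(\max_{i\in A}g_i-\min_{i\in B}g_i)_+^p$, where $A,B$ are nonempty sets of indices;*

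(b) *$p\ge2$, $v_1,\dots,v_m\ge0$, and*

$$\Psi(g_0,\dots,g_m)=\int_0^\infty\max_{1\le i\le m}v_i(g_i-g_0-a)_+\,a^{p-2}\,da.$$

*Proof.* In both cases $\Psi$ is convex, positively $p$-homogeneous, and invariant under addition of constants. It remains to prove that $\Psi$ is submodular.

Let $\alpha(g)$ be a maximum, and $\beta(g)$ a minimum, of nondecreasing functions of single coordinates. Then

$$\alpha(g\vee h)=\alpha(g)\vee\alpha(h),\qquad \alpha(g\wedge h)\le\alpha(g)\wedge\alpha(h),$$
$$\beta(g\vee h)\ge\beta(g)\vee\beta(h),\qquad \beta(g\wedge h)=\beta(g)\wedge\beta(h).$$

Hence $f(\alpha,\beta)$ is submodular whenever $f(s,t)$ is submodular, nondecreasing in $s$, and nonincreasing in $t$. For (a), take $f(s,t)=(s-t)_+^p$.

For (b), substitute $b=g_0+a$. For fixed $b\in\mathbb R$, the integrand becomes $f(\max_iv_i(g_i-b),g_0)$, where

$$f(s,t)=s_+\cdot(b-t)^{p-2}1_{\{t<b\}}.$$

Both factors are nonnegative. The first is nondecreasing, and the second is nonincreasing because $p\ge2$. So $f$ has the required properties, and we integrate in $b$. □

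We say that a linear operator $T$ is *dominated* by a positive operator $U$ if $|Tx|\le U|x|$ for all $x$.

**Lemma 2.8.** (a) *A linear operator on $E$ is Dirichlet-nonexpansive if and only if it is dominated by a positive contraction.*

(b) *Let $f(\omega,t)$ be measurable in $\omega$ and 1-Lipschitz in $t$, with $f(\cdot,0)\in E$. Then $x\mapsto f(\cdot,x(\cdot))$ is Dirichlet-nonexpansive.*

*Proof.* (a) Suppose that a positive contraction $U$ dominates $T$. The seminorm $\Phi^{1/p}$ is a supremum of countably many linear forms. Therefore

$$\Phi^{1/p}(Tx_1,\dots,Tx_m)\le U\big(\Phi^{1/p}(x_1,\dots,x_m)\big),$$

which gives (2.2).

Conversely, Lemma 2.7(a) shows that $(\max g-\min g)^p$ is an energy. Applying it to the points $\pm x_i$ yields

$$\big\|\max_i|Tx_i|\big\|\le\big\|\max_i|x_i|\big\|. \tag{2.5}$$

Thus, for $x\ge0$, the lattice supremum $\sup_{|y|\le x}|Ty|$ exists and has norm at most $\|x\|$. By the Riesz–Kantorovich formula, it defines a positive contraction dominating $T$.

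(b) This is the normal contraction property (compare [21]), and we include a proof. It suffices to show that $\Phi(h)\le\Phi(g)$ whenever $|h_i-h_k|\le|g_i-g_k|$ for all $i,k$.

Let $\tilde\Phi$ be the convolution of $\Phi$ with an even mollifier. Its Hessian has nonpositive off-diagonal entries and zero row sums. So at every point,

$$D^2\tilde\Phi[a,b]=\sum_{i<k}c_{ik}(a_i-a_k)(b_i-b_k),\qquad c_{ik}\ge0.$$

This is nonnegative for $a=(g+h)/2$ and $b=(g-h)/2$. Integrating $\partial_s\partial_t\tilde\Phi(sa+tb)$ over $[-1,1]^2$ gives $2\tilde\Phi(g)-2\tilde\Phi(h)\ge0$. Now let the mollifier shrink. □

Call $M:\mathbb R^m\to\mathbb R$ a *mean* if it is nondecreasing in each variable and $M(at+b\mathbf 1)=aM(t)+b$ for all real $a,b$. Every mean is 1-Lipschitz for the maximum norm. The two finite-dimensional steps of the next proof follow ideas of [6–8].

**Lemma 2.9.** *Let $p\ne2$, and let $C$ be a nonexpansive retract of $E$. Then $M(c_1,\dots,c_m)\in C$ for every mean $M$ and all $c_1,\dots,c_m\in C$.*

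*Proof.* For $\lambda\in(0,\infty)^3$, let $M_\lambda(t_1,t_2,t_3)$ be the minimizer of $s\mapsto\sum_k\lambda_k|s-t_k|^p$. It is the root of $\sum_k\lambda_k\varphi(s-t_k)=0$, so $M_\lambda$ is a mean.

Call a nonempty closed set $K\subset\mathbb R^d$ *stable* if it is closed under all $M_\lambda$. Taking $t_2=t_3$ shows that $K$ is convex. Its tangent cones $\overline{\bigcup_{r>0}r(K-k)}$, $k\in K$, are stable as well.

(I) *A stable subspace $V$ is defined by linear equations in at most two coordinates each.*

For $a,b\in V$, the vector $z_\varepsilon=M_{(1,\varepsilon,\varepsilon)}(0,a,b)$ satisfies

$$\varphi(z_\varepsilon)=\varepsilon\big(\varphi(a-z_\varepsilon)+\varphi(b-z_\varepsilon)\big).$$

Hence $\varepsilon^{-1/(p-1)}z_\varepsilon\to\varphi^{-1}(\varphi(a)+\varphi(b))$ as $\varepsilon\to0$. It follows that $W=\varphi(V)$ is a subspace.

Discard the coordinates that vanish on $V$, and choose $a\in V$ with no zero coordinate. For $v\in V$ and $w\in W$, differentiate $\varphi(a+tv)$ and $\varphi^{-1}(\varphi(a)+tw)$ at $t=0$. This gives $W=|a|^{p-2}V$. Since $p\neq2$, the second derivative of $\varphi(a+tv)$ then gives $v^2/a\in V$.

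Thus $V/a$ is a unital subalgebra of the coordinate space. Such a subalgebra consists of the vectors that are constant on the blocks of some partition. This proves (I).

(II) *A stable set $K$ is closed under every mean.*

The direction space $V$ of $K$ is its tangent cone at a relative interior point, so $V$ is stable. At a point with a unique relative supporting hyperplane, the tangent cone is a half-space $V^+$ of $V$. The subspace $V^+\cap(-V^+)$ is stable too. By (I), some linear form $\ell$ in at most two coordinates vanishes on this subspace but not on $V$. After a change of sign, $V^+=V\cap\{\ell\le0\}$.

Lemma 2.6 now shows that $K$ is an intersection of sets $\{v:\alpha v_i\le\beta v_k+\gamma\}$. Each of these is closed under every mean, by the definition of a mean.

(III) *Passage to $E$.*

Let $\mathcal F$ be the smallest family of functions on $\mathbb R^m$ that contains the coordinate functions and is closed under all $M_\lambda$. Its members are means.

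Let $G$ be a finite $\varepsilon$-net of $[-1,1]^m$. The closure of $\mathcal F|_G$ in $\mathbb R^G$ is stable, so it contains $M|_G$ by (II). By the Lipschitz bound and homogeneity, some $f\in\mathcal F$ satisfies

$$|f(t)-M(t)|\le3\varepsilon\max_i|t_i|,\qquad\forall t\in\mathbb R^m. \tag{2.6}$$

For $c_1,c_2,c_3\in C$, the function $M_\lambda(c_1,c_2,c_3)$ is the unique minimizer of $\sum_k\lambda_k\|x-c_k\|^p$ on $E$. The retraction onto $C$ does not increase this sum, so the minimizer lies in $C$. Hence $C$ is closed under every $f\in\mathcal F$. Since $C$ is norm closed, (2.6) gives the result. □

**Lemma 2.10.** *If $p\ne2$, every sunny nonexpansive retraction $\Pi_C$ of $E$ is Dirichlet-nonexpansive.*

*Proof.* Fix an energy $\Phi$ and $\lambda>0$. For $t\in\mathbb R^m$, let $R(t)$ be the unique minimizer in $s$ of

$$G(s,t)=\Phi(s)+\frac\lambda p\sum_i|s_i-t_i|^p.$$

By (2.1), $R(at+b\mathbf 1)=aR(t)+b\mathbf 1$. If $t\le t'$, $s=R(t)$, and $s'=R(t')$, then submodularity gives

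$$G(s\wedge s',t)+G(s\vee s',t')\le G(s,t)+G(s',t').$$

Uniqueness forces $s\le s'$. So every component of $R$ is a mean.

Let $x=(x_1,\dots,x_m)\in E^m$, $c_i=\Pi_Cx_i$, and $r=R(c_1,\dots,c_m)$. By Lemma 2.9, each $r_i$ lies in $C$. Since $\lambda\varphi(c-r)\in\partial\Phi(r)$ pointwise, we have

$$\Phi(x)\ge\Phi(r)+\lambda\sum_i\varphi(c_i-r_i)(x_i-c_i)+\lambda\sum_i|c_i-r_i|^p.$$

The middle term has nonnegative integral by Lemma 2.3. Thus $\mathcal E_\Phi(r)\le\mathcal E_\Phi(x)$. Finally, $\frac\lambda p\sum_i|r_i-c_i|^p\le\Phi(c)$, so $r\to c$ pointwise as $\lambda\to\infty$. Fatou's lemma yields $\mathcal E_\Phi(c)\le\mathcal E_\Phi(x)$. □

## 3. Main Results

We first show that (2.2) is the only constraint on limits of products of retractions. We then apply it to the algorithms.

**Theorem 3.1.** *Let $E=L^p(\mu)$ be infinite-dimensional, with $1<p<\infty$ and $p\ne2$. Let $D\subset E$ be nonempty, and let $T:D\to E$. The following are equivalent.*

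(i) *$T$ is Dirichlet-nonexpansive.*

(ii) *For each compact $K\subset D$ and each $\varepsilon>0$, some finite product $R$ of sunny nonexpansive retractions of $E$ satisfies $\sup_{x\in K}\|Rx-Tx\|<\varepsilon$.*

(iii) *Some net of such products converges weakly to $T$ at every point of $D$.*

*Proof.* Clearly (ii) implies (iii). Lemma 2.10 and Remark 2.2 show that (iii) implies (i). We prove that (i) implies (ii) in four steps. The first three take place in $\ell_p$.

(I) *Elementary moves.*

An *elementary retraction* of $\ell_p$ changes only two coordinates. On these it acts in one of two ways:

$$v\mapsto q+\langle v-q,\varphi(e)\rangle e\quad(q,e\in\ell_p^2,\ \|e\|=1),$$
$$(s,t)\mapsto\big(s+\tfrac12(t-s)_+,\ t-\tfrac12(t-s)_+\big).$$

The first retracts onto the line $q+\mathbb Re$, and the second onto the half-plane $\{s\ge t\}$. Both give sunny nonexpansive retractions of $\ell_p$, by Lemma 2.3.

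Fix $m$. A *configuration* is an $m$-tuple $X=(x_1,\dots,x_m)$ of finitely supported sequences. Its $k$th *column* is $(x_1(k),\dots,x_m(k))\in\mathbb R^m$. Write $X\rightsquigarrow Y$ if $Y$ is a limit of tuples $(Rx_1,\dots,Rx_m)$, where $R$ is a product of elementary retractions. This relation is transitive, because the products are nonexpansive.

We claim that the following moves can be made on any two columns, leaving the others unchanged:

(a) $(e_1g,e_2g)\rightsquigarrow(e_1'g,e_2'g)$ for unit vectors $e,e'\in\ell_p^2$;

(b) $(g,0)\rightsquigarrow(g+b\mathbf 1,0)$ for $b\in\mathbb R$.

For (a), join $e$ to $e'$ by a Lipschitz path on the unit circle, and sample it at equally spaced times to get $e^0,\dots,e^n$. Retracting successively onto the lines $\mathbb Re^k$ sends $te$ to $te'\prod_k\langle e^{k-1},\varphi(e^k)\rangle$. Uniformly in $k$,

$$0\le1-\langle e^{k-1},\varphi(e^k)\rangle\le\langle e^k-e^{k-1},\varphi(e^k)-\varphi(e^{k-1})\rangle=o(1/n).$$

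So the product of these factors tends to 1.

For (b), retract onto $(0,r)+\mathbb Re$ and then onto the first axis. This sends $(t,0)$ to $(|e_1|^pt-re_1\varphi(e_2),0)$. Choose $r=-b/(e_1\varphi(e_2))$, and let $e\to(1,0)$ with $e_2\neq0$.

(II) *An order on configurations.*

Choose one representative from each class of nonconstant vectors in $\mathbb R^m$ under the transformations $g\mapsto ag+b\mathbf 1$, $a\ne0$. Let $V$ be the real vector space with one basis element $[g]$ for each representative. Extend the notation to all vectors by

$$[ag+b\mathbf 1]=|a|^p[g],\qquad [b\mathbf 1]=0.$$

Let $V_+$ be the cone generated by the basis. For a configuration $X$, let $[X]$ be the sum of the symbols of its columns. Every element of $V_+$ has this form.

If $[X]=[Y]$, then $X\rightsquigarrow Y$. Indeed, move (b) turns every column into a multiple of a representative. Move (a) merges proportional columns, changes signs, and transfers a column to any empty position. These moves are reversible, and they bring $X$ and $Y$ to the same configuration.

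We may therefore define a reflexive and transitive relation on $V_+$ by writing $[X]\succeq[Y]$ when $X\rightsquigarrow Y$. If $\rho\succeq\sigma$, then

$$\lambda\rho\succeq\lambda\sigma\quad(\lambda>0),\qquad \rho+\tau\succeq\sigma+\tau\quad(\tau\in V_+). \tag{3.1}$$

For the first property, conjugate the retractions by a dilation. For the second, work on the odd coordinates and store $\tau$ on the even ones.

For $0<\alpha<1$ and $d=(h-g)_+$, we also have

$$[g]\succeq0,\qquad \alpha[g]+(1-\alpha)[h]\succeq[\alpha g+(1-\alpha)h], \tag{3.2}$$

$$[g]+[h]\succeq[g+d/2]+[h-d/2]. \tag{3.3}$$

These come from the retractions onto an axis, onto the line spanned by $(\alpha^{1/p},(1-\alpha)^{1/p})$, and onto the half-plane. In particular,

$$P=\{\rho-\sigma:\rho\succeq\sigma\}$$

is a convex cone containing $V_+$.

We claim that *if a linear functional $\ell$ on $V$ is nonnegative on $P$, then $\Phi(g)=\ell([g])$ is an energy.* The first condition in (2.1) holds by construction. By (3.2), $\Phi$ is nonnegative and convex, hence continuous.

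For submodularity, put $k=g\wedge h$ and $d=(h-g)_+$. Apply (3.3) to $g+\frac{i-1}nd$ and $k+\frac{i+1}nd$. The positive part of the second vector minus the first is $2d/n$. Therefore

$$\Phi\big(g+\tfrac ind\big)-\Phi\big(g+\tfrac{i-1}nd\big)\le\Phi\big(k+\tfrac{i+1}nd\big)-\Phi\big(k+\tfrac ind\big).$$

Sum over $i=1,\dots,n$ and let $n\to\infty$. The result is $\Phi(g\vee h)-\Phi(g)\le\Phi(h)-\Phi(g\wedge h)$, which proves the claim.

(III) *Separation and cancellation.*

Suppose that $\eta>0$ and that two configurations $X,Y$ satisfy

$$\mathcal E_\Phi(Y)\le\mathcal E_\Phi(X)+\eta|\Phi|\qquad\text{for every energy }\Phi\text{ on }\mathbb R^m. \tag{3.4}$$

We show that some product $R$ of elementary retractions satisfies $\max_i\|Rx_i-y_i\|<3\eta^{1/p}$.

Let $\kappa=\sum_i[\delta_i]$. Repeated use of (3.1) and (3.2) gives $m^{p-1}\sum_i|g_i|^p[\delta_i]\succeq[g]$. Consequently,

$$\nu(v)=\inf\{\lambda\ge0:\lambda\kappa-v\in P\}$$

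is a finite sublinear functional on $V$, and it vanishes on $-P$.

Take $v=[Y]-[X]-\eta\kappa$. The Hahn–Banach theorem provides a linear functional $\ell\le\nu$ with $\ell(v)=\nu(v)$. This functional is nonnegative on $P$. By (II) and (3.4), $\ell(v)\le0$. Hence $\nu(v)=0$, and so $\eta\kappa-v\in P$.

Put $\rho=[X]+2\eta\kappa$. We have shown that $\rho-[Y]=\sigma'-\sigma$ for some $\sigma'\succeq\sigma$. Thus $\rho+\sigma\succeq[Y]+\sigma$. By (3.1), for $0\le k<n$,

$$\frac{n-k}n\rho+\frac kn[Y]+\frac\sigma n\ \succeq\ \frac{n-k-1}n\rho+\frac{k+1}n[Y]+\frac\sigma n.$$

Chaining these relations gives $\rho+\sigma/n\succeq[Y]+\sigma/n\succeq[Y]$.

Form $X'$ by appending to $X$ the columns $(2\eta)^{1/p}\delta_i$, together with $n^{-1/p}$ times the columns of a fixed configuration representing $\sigma$. Then $[X']=\rho+\sigma/n$, so $X'\rightsquigarrow Y$. Also, $\|x_i'-x_i\|^p=2\eta+O(1/n)$. Since the products are nonexpansive, the assertion follows by taking $n$ large.

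(IV) *Passage to $E$.*

Let $x_1,\dots,x_m\in D$, $y_i=Tx_i$, and $\eta>0$. By Remark 2.2(2), the functions $\mathcal E_\Phi/|\Phi|$, $\Phi\ne0$, are equicontinuous. Hence (3.4) holds for all tuples $X',Y'$ sufficiently close to $(x_i)$ and $(y_i)$.

Since $E$ is infinite-dimensional, there is a sequence of disjoint sets of finite positive measure. The functions $x_i,y_i$ have arbitrarily small norm on the union of a tail of this sequence. Approximate them by simple functions vanishing on that union. In this way we obtain disjoint sets $B_1,B_2,\dots$ of finite positive measure such that $X'$ and $Y'$ can be chosen in the linear span of the functions $f_k=\mu(B_k)^{-1/p}1_{B_k}$.

The closed span $Z$ of the $f_k$ is isometric to $\ell_p$. The averaging projection $P_Zx=\sum_k\langle x,\varphi(f_k)\rangle f_k$ satisfies $\langle x-P_Zx,\varphi(z)\rangle=0$ for $z\in Z$. By Lemma 2.3, every elementary retraction $\Pi$ of $Z$ extends to the sunny nonexpansive retraction $\Pi P_Z$ of $E$.

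Step (III) now gives a product $R$ of such retractions with

$$\|Rx_i-Tx_i\|\le\|x_i-x_i'\|+3\eta^{1/p}+\|y_i'-y_i\|.$$

This proves (ii) for finite $K$. The compact case follows because $R$ and $T$ are nonexpansive. □

**Corollary 3.2.** *Let $E$ be as in Theorem 3.1.*

(a) *Every Dirichlet-nonexpansive mapping from a nonempty subset of $E$ into $E$ has a Dirichlet-nonexpansive extension to all of $E$.*

(b) *A linear operator on $E$ is a pointwise limit of products of sunny nonexpansive retractions if and only if it is dominated by a positive contraction. There are operators of arbitrarily small norm that are not such limits.*

(c) *Theorem 3.1 becomes false if the number $m$ in (2.2) is restricted by any fixed bound.*

*Proof.* (a) Take a net of products converging pointwise in norm on the given subset. It is eventually bounded at every point of $E$. Its pointwise weak limit along an ultrafilter containing the tails is the required extension.

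(b) The equivalence follows from Theorem 3.1 and Lemma 2.8(a). Let $W$ be a Hadamard matrix of order $n=2^r$. By interpolation, $\|W\|_{p\to p}\le n^{\max\{1/p,1-1/p\}}$.

Let $T$ be the averaging projection onto $\operatorname{span}\{f_1,\dots,f_n\}$ followed by $2W/n$. Then $\|T\|\to0$ as $n\to\infty$. The rows $x_i$ of $W$ satisfy $Tx_i=2f_i$, so $\max_i|Tx_i|=2\max_i|x_i|$. This violates (2.5).

(c) By (b), it suffices to show that every $L$-Lipschitz mapping $T$ satisfies

$$\mathcal E_\Phi(Tx_1,\dots,Tx_m)\le m(m-1)L^p\,\mathcal E_\Phi(x_1,\dots,x_m). \tag{3.5}$$

Identifying variables in an energy gives another energy, so we may assume that the $x_i$ are distinct and $m\ge2$. We use the min–max interpolation found in [22].

For $i\ne k$, let $\ell_{ik}$ be a norm-one functional norming $x_k-x_i$. Put $s_{ik}=(Tx_k-Tx_i)/\|x_k-x_i\|$ and

$$g^{ik}(\omega)=\big(Tx_i(\omega)+s_{ik}(\omega)\,\ell_{ik}(x_l-x_i)\big)_{l=1}^m.$$

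This vector agrees with $(Tx_l(\omega))_l$ at $l=i$ and $l=k$. Hence $(Tx_l)_l=\bigwedge_i\bigvee_{k\ne i}g^{ik}$, and submodularity gives $\Phi((Tx_l)_l)\le\sum_{i\neq k}\Phi(g^{ik})$.

Since $\Phi^{1/p}$ is a seminorm, Hölder's inequality gives $\Phi(g^{ik})\le|s_{ik}|^p\mathcal E_\Phi(x_1,\dots,x_m)$. Integration proves (3.5). □

We now turn to the implicit method of Browder and the explicit method of Halpern. In both, $T:E\to E$ is nonexpansive and $u\in E$.

*Algorithm 3.3.* For $t\in(0,1]$, let $x_t$ be the solution of

$$x_t=tu+(1-t)Tx_t. \tag{3.6}$$

*Algorithm 3.4.* Let $\alpha_n\in(0,1]$ satisfy $\alpha_1=1$, $\alpha_n\to0$, and $1/\alpha_{n+1}\le1/\alpha_n+1$. Set

$$x_1=u,\qquad x_n=\alpha_nu+(1-\alpha_n)Tx_{n-1},\quad n\ge2. \tag{3.7}$$

*Remark 3.5.* The steps $\alpha_n=n^{-\gamma}$, $0<\gamma\le1$, are admissible. The net (3.6) exists by the contraction principle. It is locally Lipschitz in $t$, and hence is locally an indefinite Bochner integral. By Fubini's theorem, we may choose representatives such that $x_t(\omega)$ is continuous in $t$ for almost every $\omega$. We do so, and suprema and limits may then be computed over rational $t$.

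**Theorem 3.6.** *Let $2\le p<\infty$, let $T:E\to E$ be Dirichlet-nonexpansive with $F(T)\ne\emptyset$, and let $u\in E$. Let $(x_i)$ be generated by Algorithm 3.3 or Algorithm 3.4. Then*

$$\Big\|\sup_i|x_i-z|\Big\|\le\frac p{p-1}\|u-z\|,\qquad\forall z\in F(T). \tag{3.8}$$

*Moreover, $(x_i)$ converges almost everywhere and in norm, as $t\to0^+$ or $n\to\infty$, to the solution of (2.4).*

*Proof.* By translation we may assume that $z=0$, so that $T0=0$. Both algorithms have the form

$$w_ix_i=u+(w_i-1)Tx_{\pi(i)},\qquad 0\le w_i-1\le w_{\pi(i)}, \tag{3.9}$$

with $i$ in a countable set $J$. For (3.6), take rational $t$, $w_t=1/t$, and $\pi(t)=t$. For (3.7), take $w_n=1/\alpha_n$ and $\pi(n)=\max\{n-1,1\}$. Limits in $i$ are taken as $w_i\to\infty$.

The set $J$ is an increasing union of finite sets $G$ with $\pi(G)\subset G$. Put

$$M=\sup_i|x_i|,\qquad M'=\sup_i|Tx_i|.$$

The proof has four steps.

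(I) *An inequality at each level.*

Let $\varepsilon\ge0$, and let the numbers $\theta_i\in[0,1]$ satisfy

$$(\theta_i-\theta_{\pi(i)})(w_i-1)\le\varepsilon. \tag{3.10}$$

Fix $G$. For $a>0$, define

$$H_a=\max_{i\in G}\theta_iw_i(x_i-a)_+,\qquad K_a=\max_{i\in G}\theta_iw_i(Tx_i-a)_+.$$

Where $H_a>0$, let $i$ be the first maximizing index in a fixed enumeration of $J$, and set $\Theta^+(a,\omega)=\theta_i$. Elsewhere set $\Theta^+=0$.

By (3.9) and (3.10), $\theta_i(w_i-1)\le\theta_{\pi(i)}w_{\pi(i)}+\varepsilon$. So, where $H_a>0$,

$$H_a=\theta_i(u-a)+\theta_i(w_i-1)(Tx_{\pi(i)}-a)\le\theta_i(u-a)+K_a+\varepsilon M'.$$

Since $K_a\ge0$, it follows that, whether or not $H_a>0$,

$$\Theta^+\cdot(a-u)\le K_a-H_a+\varepsilon M'1_{\{a<M\}}.$$

Define $\Theta^-$ in the same way from $-u$, $-x_i$, and $-Tx_i$. Add the two inequalities and integrate against $a^{p-2}\,da\,d\mu$. The terms $K_a-H_a$ contribute

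$$\mathcal E_\Phi\big(T0,(Tx_i)_{i\in G}\big)-\mathcal E_\Phi\big(0,(x_i)_{i\in G}\big),$$

where $\Phi$ is the energy of Lemma 2.7(b) with $v_i=\theta_iw_i$. This difference is nonpositive by (2.2). Therefore

$$\int\!\!\int_0^\infty\big[(a-u)\Theta^++(a+u)\Theta^-\big]a^{p-2}\,da\,d\mu\le\frac{2\varepsilon}{p-1}\int M'M^{p-1}\,d\mu. \tag{3.11}$$

When $\varepsilon=0$, the terms containing $\varepsilon$ are absent.

(II) *The maximal inequality.*

Take $\theta_i=1$ and $\varepsilon=0$. Then $\Theta^\pm=1_{\{a<M_\pm\}}$, where $M_\pm=\max_{i\in G}(\pm x_i)_+$. Thus (3.11) becomes

$$\frac1p\int(M_+^p+M_-^p)\,d\mu\le\frac1{p-1}\int u\,(M_+^{p-1}-M_-^{p-1})\,d\mu.$$

With $M_G=M_+\vee M_-$, Hölder's inequality gives $\|M_G\|^p\le\frac p{p-1}\|u\|\,\|M_G\|^{p-1}$. Letting $G\uparrow J$ proves (3.8).

Applying (2.2) to the energy $(\max g-\min g)^p$ and the points $0,x_i$ also gives $\|M'\|\le2\|M\|$. So $M$ and $M'$ belong to $E$.

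(III) *The corresponding inequality for the upper limits.*

Put $L_\pm=\limsup_i(\pm x_i)_+$. For $\varepsilon>0$, take $\theta_i=\min\{1,\varepsilon\log w_i\}$. Condition (3.10) holds because $(w-1)\log\frac w{w-1}\le1$ for $w>1$.

Fix $(a,\omega)$ with $M(\omega)<\infty$. If $a<L_+(\omega)$, then $H_a\to\infty$ as $G\uparrow J$. The weight $w_i$ of the maximizing index must then tend to infinity, so eventually $\Theta^+=1$. If $a>L_+(\omega)$, all indices with $x_i(\omega)>a$ have weights below some finite $W(a,\omega)\ge1$. In that case $\Theta^+\le\varepsilon\log W(a,\omega)$ for every $G$.

The same reasoning applies to $\Theta^-$. Hence, for almost every $(a,\omega)$,

$$\lim_{\varepsilon\to0}\ \limsup_{G\uparrow J}\big|\Theta^\pm-1_{\{a<L_\pm\}}\big|=0.$$

The integrand in (3.11) is bounded in modulus by $2(a+|u|)a^{p-2}1_{\{a<M\}}$, which is integrable by (II). Passing to these limits in (3.11), we obtain

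$$\frac1p\int(L_+^p+L_-^p)\,d\mu\le\frac1{p-1}\int u\,(L_+^{p-1}-L_-^{p-1})\,d\mu. \tag{3.12}$$

(IV) *The upper limits vanish.*

Now let the fixed point placed at the origin be the solution of (2.4). By (3.9),

$$|x_i-Tx_{\pi(i)}|\le(|u|+M')/w_i.$$

So, for both algorithms, $\limsup_i(\pm Tx_i)_+=L_\pm$ almost everywhere.

Fix $y\in E$. Apply (2.2) with the energy of Lemma 2.7(a). Let $B$ index the single point $y$, and let $A$ index the point $0$ together with finitely many $x_i$ such that $w_i\ge R$. First exhaust these indices, and then let $R\to\infty$. Dominated convergence gives $\Lambda(Ty)\le\Lambda(y)$, where

$$\Lambda(y)=\int\big[(L_+-y)_+^p+(y+L_-)_+^p\big]\,d\mu.$$

Also $\|Ty\|\le\|y\|$. Hence, for each $k\in\mathbb N$, the unique minimizer $y_k$ of the strictly convex function $\Lambda(y)+k\|y\|^p$ is a fixed point of $T$.

Pointwise minimization shows that $-L_-\le y_k\le L_+$ and

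$$k\varphi(y_k)=(L_+-y_k)^{p-1}-(y_k+L_-)^{p-1}.$$

Thus $y_k\to0$ and $k\varphi(y_k)\to L_+^{p-1}-L_-^{p-1}$ pointwise, with $|k\varphi(y_k)|\le(L_++L_-)^{p-1}$.

By (2.4), $\langle u,k\varphi(y_k)\rangle\le0$. Letting $k\to\infty$ shows that the right side of (3.12) is nonpositive. Therefore $L_+=L_-=0$, which means that $x_i\to0$ almost everywhere. Norm convergence follows from (3.8) by dominated convergence. □

For a positive linear contraction $T$ and $\alpha_n=1/n$, we have $x_n=\frac1n\sum_{k<n}T^ku$. So Theorem 3.6 includes Akcoglu's theorem for $p\ge2$. For the right shift on $\ell_p$, we get $x_n(n)=\frac1n\sum_{k\le n}u(k)$. The sharpness of Hardy's inequality then shows that the constant in (3.8) cannot be lowered for Algorithm 3.4.

**Corollary 3.7.** *Let $2<p<\infty$ and $u\in C_1$. Assume that (1.1) has a solution and that every $I-\lambda_iA_i$ is Dirichlet-nonexpansive. Then Algorithms 3.3 and 3.4, run with $Q$, satisfy (3.8) and converge almost everywhere to the first component of a solution of (1.1).*

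*The assumption on $I-\lambda_iA_i$ holds if $A_i=0$. It also holds if*

$$A_ix=x-U_ix+a_i(\cdot,x),\qquad 0<\lambda_i\le\frac2{2+L_i},$$

*where $U_i$ is linear and dominated by a positive contraction, and $a_i(\omega,t)$ is measurable in $\omega$, nondecreasing and $L_i$-Lipschitz in $t$, with $L_i>0$ and $a_i(\cdot,0)\in E$.*

*Proof.* By Lemma 2.10, Theorem 3.6 applies to $T=Q\Pi_{C_1}$. Its iterates lie in the closed convex set $C_1$, where $T=Q$. For the last assertion, write

$$I-\lambda_iA_i=\lambda_iU_i+(1-\lambda_i)\Big(I-\frac{\lambda_i}{1-\lambda_i}a_i\Big),$$

and use Lemma 2.8 and Remark 2.2. □

The restriction $p>2$ enters twice: Lemma 2.10 needs $p\ne2$, and Lemma 2.7(b) needs $p\ge2$. Our last theorem shows that it cannot be relaxed.

**Theorem 3.8.** *Let $1<p\le2$. There are an $L^p$ space over a finite measure, an element $u$, and two sunny nonexpansive retractions fixing $0$ with the following property. For their product, Algorithm 3.3 and Algorithm 3.4 with $\alpha_n=1/n$ both diverge pointwise on a set of positive measure. If $p<2$, both are pointwise unbounded on such a set.*

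*Proof.* (I) *A reduction.*

Suppose that $H_1,H_2,\dots$ are sunny nonexpansive retracts of $E$ containing $0$, that $u\in E$, and that

$$y_k:=\Pi_{H_k}u\in H_1\cap\dots\cap H_k\qquad\text{for all }k. \tag{3.13}$$

We construct a product of two retractions whose iterates follow $(y_k)$ along a subsequence.

Set $T_1=\Pi_{H_1}$. Suppose that $T_k$ is a convex combination of $\Pi_{H_1},\dots,\Pi_{H_k}$ with positive weights. By (3.13) and Lemmas 2.3–2.5, both algorithms for $T_k$ converge in norm to $y_k$. Choose an integer $n_k$, larger than those chosen before, such that their values at $n=n_k$ and $t=1/n_k$ are within $2^{-k}$ of $y_k$. Put

$$T_{k+1}=(1-\varepsilon_k)T_k+\varepsilon_k\Pi_{H_{k+1}},\qquad\varepsilon_k=2^{-k}/n_k.$$

The mappings $T_k$ converge to $T=\sum_k\beta_k\Pi_{H_k}$, where $\beta_k>0$ and $\sum_k\beta_k=1$.

All iterates lie in the ball of radius $\|u\|$ about $0$. On this ball, $\|Tx-T_kx\|\le4\|u\|2^{-k}/n_k$. Changing the mapping by at most $\eta$ on the ball changes $x_n$ and $x_{1/n}$ by at most $n\eta$. Hence the iterates for $T$ satisfy

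$$\sum_k\big(\|x_{n_k}-y_k\|+\|x_{1/n_k}-y_k\|\big)<\infty.$$

In particular, both differences tend to zero almost everywhere.

Following Pierra [23], pass to $L^p(\Omega\times\mathbb N,\mu\otimes\beta)$ and define

$$\Pi'(v_k)_k=(\Pi_{H_k}v_k)_k,\qquad\Pi''(v_k)_k=\Big(\sum_l\beta_lv_l\Big)_k.$$

Both are sunny nonexpansive retractions by Lemma 2.3, and both fix $0$. On constant sequences, $\Pi''\Pi'$ acts as $T$. It therefore suffices to arrange (3.13) with $(y_k)$ divergent, or unbounded, on a set of positive measure.

(II) *The case $p=2$.*

By Menshov's theorem [24], there are an orthonormal sequence $(f_k)$ in $L^2[0,1]$ and $(c_k)\in\ell_2$ such that $\sum_kc_kf_k$ diverges almost everywhere. Let $u$ be the sum of this series in $L^2$, and let $H_k=\{f_1,\dots,f_k\}^\perp$. Then (3.13) holds, and $y_k=u-\sum_{l\le k}c_lf_l$ diverges almost everywhere.

(III) *The case $p<2$.*

Let $E=\mathbb R\oplus_pL^p[0,1)$, with elements $(\xi,f)$. For $b,c>0$ and a measurable set $B\subset[0,1)$, consider

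$$H=\{(\xi,f):\xi\le b+cf\ \text{ almost everywhere on }B\}.$$

Given $(\xi,f)\in E$, let $\xi'$ be the unique solution of

$$\xi-\xi'=c^{1-p}\int_B\Big(\frac{\xi'-b}c-f\Big)_+. \tag{3.14}$$

Set $f'=\max\{f,(\xi'-b)/c\}$ on $B$ and $f'=f$ elsewhere. The mapping $(\xi,f)\mapsto(\xi',f')$ is a retraction onto $H$.

If $(\xi'',f'')\in H$, then $\varphi(f''-f')\ge c^{1-p}\varphi(\xi''-\xi')$ wherever $f'>f$. Together with (3.14), this gives

$$(\xi-\xi')\varphi(\xi''-\xi')+\int(f-f')\varphi(f''-f')\le0.$$

So the retraction is sunny and nonexpansive by Lemma 2.3.

Since $p<2$, we can choose $\gamma>0$ with $(1+\gamma)(p-1)<1$. Define

$$\xi_k=(k+1)^{-\gamma},\qquad d_k=\xi_k-\xi_{k+1},\qquad h_k=\big(k(1-\xi_k)d_k^{p-1}\big)^{1/p}.$$

As $d_k\sim\gamma k^{-1-\gamma}$, we have $h_k\to\infty$. Place half-open arcs $B_k$ of length $1/k$ consecutively around the circle $[0,1)$. Every point belongs to infinitely many of them.

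Let $H_k$ be the set $H$ with $b=\xi_{k+1}$, $c=d_k/h_k$, and $B=B_k$. It contains $0$. For $u=(1,0)$, equation (3.14) is solved by $\xi'=\xi_k$. Thus

$$y_k=(\xi_k,\,h_k1_{B_k}).$$

For $l<k$, we have $\xi_k\le\xi_{l+1}$, so $y_k\in H_l$. Hence (3.13) holds. Finally, $\limsup_kh_k1_{B_k}=\infty$ everywhere on $[0,1)$, as required. □
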